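# ON THE GROWTH OF THE PRODUCTS OF THE SCALARS IN THE POLAK-RIBIÈRE-POLYAK METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Yuan proved the convergence of conjugate gradient methods under a boundedness condition on products of the scalars $\beta_k$. We study how far this condition can be relaxed for the unmodified Polak-Ribière-Polyak method with descent directions, strong Wolfe line searches and nonzero scalars. Let $P_k=|\beta_2\cdots\beta_k|$. If the level set is bounded and the gradient is Lipschitz continuous, then $\sum 1/P_k=\infty$ implies $\liminf\|g_k\|=0$. In three or more variables this is sharp for every sufficient decrease parameter $\delta\le 1/4$: for any positive nondecreasing sequence with $\sum1/p_k<\infty$, the method can fail on a $C^\infty$ function with $P_k=O(p_k)$, even if every line search returns the global minimizer on its ray. On polynomials it can fail with $P_k$ of order $k^{1+1/m}$, for each integer $m\ge1$. In contrast, for an analytic function of two variables with a bounded level set, failure forces $P_k$ to grow exponentially.

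*Key words:* unconstrained optimization, conjugate gradient, line search, global convergence, counter-example.

## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f$ on $\mathbb R^n$ generates the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$ comes from a line search. The Polak-Ribière-Polyak (PRP) method [9, 10] takes

$$\beta_k=B(g_k,g_{k-1}),\qquad B(g,\tilde g)=g^T(g-\tilde g)/\|\tilde g\|^2 .\tag{1.2}$$

We say that a run of the method *converges* if

$$\liminf_{k\to\infty}\|g_k\|=0,\tag{1.3}$$

and that it *fails* otherwise. Our subject is the relation between (1.3) and the products

$$P_1=1,\qquad P_k=\prod_{j=2}^k|\beta_j| .$$

Dai & Yuan [5] showed that a descent method (1.1) with strong Wolfe line searches converges if the products $\prod_{j=l}^{k_i}|\beta_j|$, $l\le k_i$, are uniformly bounded along a subsequence $\{k_i\}$. As evidence that this cannot be relaxed in a certain sense, they observed that $P_k$ asymptotically doubles every four iterations in the two-dimensional PRP example of Powell [11]. Dai [2] later obtained the weaker sufficient condition $\sum P_k^{-2}=\infty$, and showed that it is in a sense necessary when the scalars may be prescribed freely.

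For the PRP formula, these results leave open the range between growth like $\sqrt k$ and exponential growth. The failing PRP runs known to us all lie at the exponential end. This includes the recent example of Diao [6], which allows arbitrary Wolfe parameters but has unbounded level sets.

After the preliminaries of Section 2, we prove in Section 3 that $\sum P_k^{-1}=\infty$ suffices for the PRP method. Section 4 contains the main result, namely that this condition is sharp when $n\ge3$ and the sufficient decrease parameter is at most $1/4$. In that setting, $P_k=O(k\log k)$ guarantees convergence and $P_k=O(k\log^{1+\epsilon}k)$ does not. Section 5 shows that such slow failure is impossible for analytic functions of two variables with a bounded level set, so our polynomial examples have the least possible dimension. Some remarks are collected in the last section.

The use of a symmetric limit cycle to construct a counter-example goes back to Powell [11]. It was developed for the BFGS method by Dai [1], by Mascarenhas [8], who used global line minimizers, and by Dai [3], who used a polynomial. Those cycles are approached at a geometric rate. Our runs instead drift along a curve of cycles whose contraction factor tends to one.

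## 2. Preliminaries

We write $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$, and denote by $\theta_k$ the angle between $-g_k$ and $d_k$. The letters $c,C$ stand for positive constants that do not depend on $k$. The notation $a\asymp b$ means $cb\le a\le Cb$.

**Assumption 2.1.** *The function $f$ is continuously differentiable, the set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous with constant $L$ on a neighborhood of $\mathcal L$.*

In particular $\|\nabla f\|\le\bar\gamma$ on $\mathcal L$ for some $\bar\gamma$. For $0<\delta<\sigma<1$, the strong Wolfe conditions are

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k .\tag{2.1}$$

We call an infinite run of (1.1)–(1.2) *admissible* if (2.1) and $g_k^Td_k<0$ hold for all $k\ge1$, and $\beta_k\ne0$ for all $k\ge2$. The next lemma combines the result of Zoutendijk [13] and Wolfe [12] with that of Dai *et al* [4]; see also [5, Lemmas 2.2 and 2.3].

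**Lemma 2.2.** *Under Assumption 2.1, every method (1.1) with descent directions and steps satisfying (2.1) has $\sum\|g_k\|^2\cos^2\theta_k<\infty$. If the run fails, then also $\sum\|d_k\|^{-2}<\infty$.*

The requirement $\beta_k\ne0$ loses nothing. If infinitely many scalars vanish, Lemma 2.2 gives (1.3). If only finitely many vanish, we regard the last such iteration as the first one.

It will be useful to describe the method through its search lines. Write $x=(t,x^\perp)$ and $g=(g^0,g^\perp)$, where $t$ and $g^0$ are scalars. If the first component of $d_k$ is nonzero, put

$$d_k=e_k^{-1}(1,b_k).$$

The $k$th search line is then the graph of an affine function $\ell_k(t)=a_k+b_kt$, and $\alpha_k=e_k(t_{k+1}-t_k)$. Comparing components in (1.1), and noting that $x_k$ lies on two consecutive lines, we obtain

$$e_k=\frac{e_{k-1}}{\beta_k-e_{k-1}g_k^0},\qquad \ell_k(t)=\ell_{k-1}(t)-e_k(t-t_k)\,(g_k^\perp-g_k^0b_{k-1}).\tag{2.2}$$

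## 3. Analyses of the PRP method

Consider a failing admissible run, so that $\|g_k\|\ge\gamma>0$ for all $k$. Define

$$u_k=1/P_k,\qquad w_k=-u_kg_k^Td_k>0,\qquad T_k=\sum_{j\ge k}w_j,\qquad f^*=\lim_{k\to\infty} f_k .$$

The first lemma does not use (1.2). It is the kind of estimate that underlies the condition in [2].

**Lemma 3.1.** *Under Assumption 2.1, a failing admissible run has $\|d_k\|\asymp P_k$ and $w_k\asymp\cos\theta_k\to0$.*

*Proof.* Let $D_k=u_k\|d_k\|$. By (1.1), $D_{k-1}/D_k=\|d_k+g_k\|/\|d_k\|$. The distance from $d_k$ to the span of $g_k$ is $\|d_k\|\sin\theta_k$, and $g_k^Td_k<0$. Hence

$$1-\cos^2\theta_k\le\frac{D_{k-1}^2}{D_k^2}\le1+\frac{\bar\gamma^2}{\|d_k\|^2}.$$

By Lemma 2.2, $D_k$ has a finite positive limit and $\cos\theta_k\to0$. It remains to note that $w_k=D_k\|g_k\|\cos\theta_k$. □

We now use the fact that a short step makes the PRP scalar small, which is the idea of Property (∗) of Gilbert & Nocedal [7]. Neither $\beta_k\ge0$ nor sufficient descent is needed.

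**Lemma 3.2.** *Under Assumption 2.1, a failing admissible run satisfies*

$$\sum_{j>k}u_j\le CT_k,\qquad T_k\le C(f_k-f^*+w_k)<\infty .\tag{3.1}$$

*Proof.* Taking the inner product of (1.1) with $u_kg_k$ and using (2.1), we find $|w_k-u_k\|g_k\|^2|\le\sigma w_{k-1}$. Thus

$$\gamma^2u_k\le w_k+w_{k-1},\qquad w_k\le\bar\gamma^2u_k+\sigma w_{k-1},\tag{3.2}$$

which gives the first part of (3.1). By (2.1) and Lemma 3.1,

$$f_k-f_{k+1}\ge\delta\|s_k\|\,\|g_k\|\cos\theta_k\ge c\|s_k\|w_k .\tag{3.3}$$

Moreover, (1.2) gives $u_k=|\beta_{k+1}|u_{k+1}\le K\|s_k\|u_{k+1}$, where $K=L\bar\gamma/\gamma^2$.

Let $\epsilon=(1-\sigma)/4$. If $\|s_k\|\le\epsilon\gamma^2/(K\bar\gamma^2)$, then

$$\bar\gamma^2u_k\le\epsilon\gamma^2u_{k+1}\le\epsilon(w_k+w_{k+1}).$$

Otherwise (3.3) gives $w_k\le C(f_k-f_{k+1})$. In both cases, for $k\ge2$,

$$w_k\le C(f_k-f_{k+1})+\sigma w_{k-1}+\epsilon(w_k+w_{k+1}).$$

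Summation yields

$$\frac{1-\sigma}{2}\sum_{j=k+1}^Nw_j\le C(f_k-f^*)+\sigma w_k+\epsilon w_{N+1}.$$

Since $w_{N+1}\to0$, the second part of (3.1) follows. □

**Theorem 3.3.** *Under Assumption 2.1, an admissible run of the PRP method converges if*

$$\sum_{k\ge2}\ \prod_{j=2}^k|\beta_j|^{-1}=\infty .\tag{3.4}$$

*It also converges if $\sum\cos\theta_k=\infty$.*

*Proof.* By Lemmas 3.1 and 3.2, both series are finite for a failing run. □

## 4. Examples in three variables

In this section $x=(t,y,z)$. The iterates will approach four points of the $t$-axis in the order $\xi,\,1,\,-\xi,\,-1$.

Let $r$ be the positive root of $210r^2+83r-22=0$, and set

$$A=\frac{16(20r-1)}{16-5r},\quad \zeta=\sqrt A,\quad \xi=\frac{4A+16(1-4r)}{5rA+64(1-4r)},\quad \omega=\frac{-\zeta}{4(4\xi-1)},\quad \kappa=\zeta+\omega .$$

To five decimals,

$$r=0.18161,\quad A=2.79059,\quad \zeta=1.67051,\quad \xi=0.77535,\quad \omega=-0.19874,\quad \kappa=1.47177 .$$

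Decimal values will be used only to check strict inequalities. The definitions give the exact identities

$$\kappa-\omega=\zeta,\qquad \kappa-4\omega\xi=\tfrac54\zeta,\qquad 1-4r+\omega\zeta(1-\tfrac54r\xi)=0 .\tag{4.1}$$

The $(y,z)$-components of the limiting gradients will be

$$G(\pm1)=(\pm1,\zeta),\qquad G(\pm\xi)=(\pm4,\tfrac54\zeta).$$

The choice of $r$ and $A$ ensures that

$$B(G(1),G(\xi))=-\frac{3+A/4}{16+25A/16}=-r,\qquad B(G(-\xi),G(1))=\frac{20+5A/16}{1+A}=\frac1r .\tag{4.2}$$

Thus the product of the scalars around the limit cycle is exactly one.

**The objective function.** Fix an integer $m\ge1$ and let $N=m+5$. Let $h_1,h_2$ be $C^\infty$ functions on $\mathbb R$, to be chosen later, with

$$h_1(0)=1,\qquad h_2(0)=4,\qquad |h_i(z)|\le C(1+|z|)^m .\tag{4.3}$$

Let $h(t,z)$ be the odd polynomial of degree at most three in $t$ with $h(1,z)=h_1(z)$ and $h(\xi,z)=h_2(z)$. Put

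$$q=y-\omega tz,\qquad W=(t^2-1)(t^2-\xi^2).$$

For $\lambda\in\mathbb R^3$ define

$$f=\kappa z+q\,h(t,z)+W^2(1+\lambda_1t^2+\lambda_2tq+\lambda_3z)+W^{2N}+q^{2N}+z^{2N}.\tag{4.4}$$

In the variables $(t,q,z)$, the first three terms grow with degree at most $\max\{10,m+4\}<2N$. Hence $f(x)\to\infty$ as $\|x\|\to\infty$, uniformly for bounded $\lambda$, and Assumption 2.1 holds for every $x_1$. Also, $f$ is invariant under the rotation $R(t,y,z)=(-t,-y,z)$.

The parameter $\lambda$ serves only to arrange the first iteration. Let $t_*=-\sqrt{(1+\xi^2)/2}$, so that $W'(t_*)=0\ne W(t_*)$. At $(t_*,0,0)$, the gradients of the terms multiplying $\lambda_1,\lambda_2,\lambda_3$ are $W(t_*)^2$ times

$$(2t_*,0,0),\qquad (0,t_*,-\omega t_*^2),\qquad(0,0,1).\tag{4.5}$$

These vectors are independent, so a unique $\lambda^*$ makes $(t_*,0,0)$ stationary. The equation $\partial f/\partial t=0$ gives $\lambda_1^*=0$. From now on $\lambda$ lies in a small neighborhood of $\lambda^*$.

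Consider the lines $\ell^\tau(t)=(\omega\tau t,\tau)$, on which $q=0$. For small $\tau$, the restriction of $f$ to $\ell^\tau$ has nondegenerate minima at $t=\pm\xi,\pm1$, with the common value $\kappa\tau+\tau^{2N}$. At these four points

$$\nabla f=\big(-\omega\tau h,\ \ h,\ \ \kappa+2N\tau^{2N-1}-\omega th\big),\qquad h=h(t,\tau).\tag{4.6}$$

For $\tau=0$ this equals $(0,G(t))$, by (4.1).

**Two iterations of the method.** A *state* is a triple $S=(a,b,e)$ near zero. It represents the line $\ell(t)=a+bt$ and, if $e\ne0$, the direction $(1,b)/e$. Let $\varphi(t)=f(t,\ell(t))$. The *departure point* of $S$ is the point of $\ell$ given by the root near $\xi$ of

$$\varphi'(t)+e\|\nabla f(t,\ell(t))\|^2=0 .$$

This equation is the relation $g_k^Td_k=-\|g_k\|^2$, which holds after an exact line search.

Starting from the departure point, move to the stationary point of $\varphi$ near $t=1$, and update the state by (1.2) and (2.2). On the new line, move to the stationary point near $t=-\xi$ and update again. Finally apply $R$, which changes the signs of $a^y$, $b^z$ and $e$. Call the resulting state $\Phi(S)$.

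By the implicit function theorem and (4.2), $\Phi$ is smooth in $(S,\lambda)$ near $(0,\lambda^*)$, including at $e=0$. By local uniqueness, $R$ maps the last point visited to the departure point of $\Phi(S)$. Therefore an orbit of $\Phi$ that stays near zero with $e>0$ describes consecutive PRP iterations with positive stepsizes, up to the symmetry $R$.

We use the coordinates

$$\tau=a^z,\qquad v=(e,v_1,v_2,v_3)=(e,\ b^y-\omega a^z,\ a^y,\ b^z),$$

in which $\ell(t)-\ell^\tau(t)=(v_2+v_1t,\ v_3t)$. By (2.2), $\Phi$ has the form

$$\tau^+=\tau-eV_0,\quad e^+=e\mu,\quad v_1^+=v_1+eV_1,\quad v_i^+=-v_i+eV_i\ \ (i=2,3),\tag{4.7}$$

where $\mu$ and the $V_i$ are smooth functions of $(\tau,v,\lambda)$. Denote their values at $v=0$ by $\bar\mu$ and $\bar V_i$. By (4.6), these values do not depend on $\lambda$. They are rational functions of the three numbers $\tau$, $h_1(\tau)$, $h_2(\tau)$.

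**Lemma 4.1.** *At $(\tau,h_1,h_2)=(0,1,4)$ we have*

$$\bar\mu=1,\quad \bar V_0=\zeta\Big(\frac1r-\frac{5\xi}4\Big)>0,\quad \bar V_1=0,\quad \bar V_2=\frac1r+4\xi,\quad \bar V_3=-\zeta\Big(\frac1r+\frac54\Big),$$

*and the matrix $\partial(\bar\mu,\bar V_1)/\partial(h_1,h_2)$ is nonsingular.*

*Proof.* Let $\tau=0$, $\zeta_1=\kappa-\omega h_1$ and $\zeta_2=\kappa-\omega\xi h_2$. By (4.6), the two scalars are

$$\beta'=B\big((h_1,\zeta_1),(h_2,\zeta_2)\big),\qquad \beta''=B\big((-h_2,\zeta_2),(h_1,\zeta_1)\big).$$

By (2.2), $\bar\mu=-1/(\beta'\beta'')$. The displacement of the line per unit of $e$, before $R$ is applied, is

$$\bar\mu\big[\beta''(t-1)(h_1,\zeta_1)+(t+\xi)(-h_2,\zeta_2)\big].$$

In particular,

$$\bar V_1=\bar\mu\big[\beta''(h_1+\omega\zeta_1)-(h_2+\omega\xi\zeta_2)\big].$$

The stated values now follow from (4.1) and (4.2).

At $(h_1,h_2)=(1,4)$, the gradients of $\log|\beta'|$ and $\log\beta''$ are $(0.474,-0.084)$ and $(-0.531,0.450)$, to three decimals. Consequently, with an error below $0.01$ in each entry,

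$$\frac{\partial(\bar\mu,\bar V_1)}{\partial(h_1,h_2)}\approx\begin{pmatrix}0.06&-0.37\\3.34&0.68\end{pmatrix}.$$

The determinant exceeds one. □

The next lemma takes care of the requirement $d_1=-g_1$.

**Lemma 4.2.** *There is a smooth function $\lambda(S)$ near $S=0$, with $\lambda(0)=\lambda^*$, that has the following property. If $e>0$ and $\lambda=\lambda(S)$, then $S$ is the state at iteration $2$ of a PRP run, where $x_1=(t_*,0,0)+O(\|S\|)$, $g_1=O(e)$, and $x_2$ is the stationary point near $t=\xi$ on the first search line.*

*Proof.* Given $(a,b,\epsilon)$ near zero, put $x_1=(t_*,a+bt_*)$. By (4.5), the linear system $\nabla f(x_1)=-\epsilon(1,b)$ determines $\lambda$ smoothly.

For $\epsilon>0$ the first search line is $a+bt$, and $e_1=1/\epsilon$. Since $g_2^Tg_1=0$, relations (1.2) and (2.2) give

$$e_2=\frac{\epsilon}{\|g_2\|^2/(1+\|b\|^2)-\epsilon g_2^0}.$$

Thus the map $(a,b,\epsilon)\mapsto(a_2,b_2,e_2)$ extends smoothly to a neighborhood of zero. It is the identity on $\epsilon=0$, where $\partial e_2/\partial\epsilon>0$. It is therefore a local diffeomorphism that preserves the sign of the last coordinate. Its inverse gives the result. □

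We now construct a failing run whose speed is governed by $1-\bar\mu$.

**Lemma 4.3.** *Let $h_1,h_2$ satisfy (4.3), and suppose that near $\tau=0$*

$$\bar\mu=1-\psi(\tau),\qquad \bar V_1=-\nu_1(\tau)\psi(\tau),\tag{4.8}$$

*where $\psi$ and $\nu_1$ are smooth, $\psi(0)=0$, $\psi(\tau)>0$ for small $\tau>0$, and $\nu_1(0)=-17/3$. Define*

$$E(\tau)=\int_0^\tau\frac{\psi(s)}{\bar V_0(s)}\,ds .$$

*Then for some $\lambda$ and $x_1$, the PRP method applied to (4.4) has a failing run in which each $\alpha_k$ is the unique global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$. The run is admissible whenever $0<\delta\le1/4$ and $\delta<\sigma<1$. Moreover, there is a sequence $\tau_j\downarrow0$ with*

$$\tau_j-\tau_{j+1}\asymp E(\tau_j),\qquad P_{2j+2}\asymp P_{2j+3}\asymp1/E(\tau_j).\tag{4.9}$$

*Proof.* We first find an orbit of $\Phi$, and then check the line searches.

For small $\tau>0$, the function $E$ is positive and increasing, and $E(\tau)=O(\tau^2)$. Put $\nu_i=\bar V_i/(1+\bar\mu)$ for $i=2,3$, and replace $v$ by the coordinates

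$$\rho=\big(e-E(\tau),\ v_1-\nu_1(\tau)e,\ v_2-\nu_2(\tau)e,\ v_3-\nu_3(\tau)e\big).$$

Replacing $\mu,V_i$ by $\bar\mu,\bar V_i$ in (4.7) causes an error $O(\|v\|^2)$. In addition,

$$E(\tau^+)=E(\tau)-\psi(\tau)e+O(\|v\|^2),\qquad \nu_i(\tau^+)=\nu_i(\tau)+O(e).$$

By (4.8) and the choice of $\nu_2,\nu_3$, it follows that

$$\rho^+=J\rho+Q(\tau,\rho,\lambda),\qquad J=\operatorname{diag}(1,1,-1,-1),\qquad Q=O(\|v\|^2).$$

In the region $0<\tau\le\tau_0$, $\|\rho\|\le E(\tau)/2$, we have $e\asymp\|v\|\asymp E(\tau)$. Hence, in this region,

$$c_1E(\tau)\le\tau-\tau^+\le c_2E(\tau)<\tau,\qquad \|Q\|\le c_3E(\tau)^2 .\tag{4.10}$$

The positive constants $c_1,c_2,c_3$ are independent of $\lambda$ and of the small number $\tau_0$.

Take $\rho_0$ in the closed ball $\mathcal B$ of radius $E(\tau_0)/2$ about zero. Let $\lambda$ be the parameter that Lemma 4.2 assigns to the state $(\tau_0,\rho_0)$. Define

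$$\tau_{j+1}=\tau^+(\tau_j,\hat\rho_j,\lambda),\qquad \rho_{j+1}=J\rho_j+Q_j,\qquad Q_j=Q(\tau_j,\hat\rho_j,\lambda),$$

where $\hat\rho_j$ is the projection of $\rho_j$ onto the ball of radius $E(\tau_j)/2$. All these quantities are continuous in $\rho_0$. By (4.10) and the monotonicity of $E$, the sequence $\tau_j$ decreases to zero uniformly in $\rho_0$, and

$$\sum_{l\ge j}\|Q_l\|\le c_3E(\tau_j)\sum_{l\ge j}E(\tau_l)\le\frac{c_3}{c_1}\tau_jE(\tau_j).\tag{4.11}$$

If $\tau_0\le c_1/(2c_3)$, the map $\rho_0\mapsto-\sum_{l\ge0}J^{l+1}Q_l$ is therefore a continuous map of $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. For this point $J^j\rho_j=-\sum_{l\ge j}J^{l+1}Q_l$, so (4.11) shows that $\hat\rho_j=\rho_j$ for all $j$. We have thus obtained a true orbit of $\Phi$, along which

$$e=E(\tau)(1+O(\tau)),\qquad v_i=e\,(\nu_i(0)+O(\tau)).\tag{4.12}$$

The constants in (4.12) do not depend on $\tau_0$. By Lemma 4.2, the orbit belongs to a PRP run whose state at iteration $2j+2$ is, up to $R^j$, the $j$th state of the orbit.

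Next we check the line searches. Let $\ell$ be the line of a state of the orbit, and let $\ell^-$ and $\ell^+$ be the search lines just before and after it. By (2.2), (4.2) and (4.12), up to errors $O(\tau e)$,

$$\ell-\ell^\tau=e\big(\nu_2(0)+\nu_1(0)t,\ \nu_3(0)t\big),$$

$$\ell^-=\ell+e(t-\xi)G(\xi),\qquad \ell^+=\ell+\frac er(t-1)G(1).$$

Here $\nu_2(0)\approx4.3038$ and $\nu_3(0)\approx-5.6432$. On each of these lines $\tilde\ell$, the local minimum of $f$ near a point $t\in\{\pm\xi,\pm1\}$ has the value

$$\kappa\tau+\tau^{2N}+G(t)^T(\tilde\ell-\ell^\tau)(t)+O(\tau e).$$

After subtracting $\kappa\tau+\tau^{2N}$ and dividing by $e$, we get the following values, up to rounding and $O(\tau)$.

| line | $t=-1$ | $t=-\xi$ | $t=\xi$ | $t=1$ |
|---|---|---|---|---|
| $\ell^-$ | $0.37$ | $-7.60$ | $\mathbf{-9.50}$ | $-9.11$ |
| $\ell$ | $-0.54$ | $-25.65$ | $-9.50$ | $\mathbf{-10.79}$ |
| $\ell^+$ | $-20.26$ | $\mathbf{-20.65}$ | $-18.76$ | $-10.79$ |

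By the uniform coercivity of $f$, only a fixed bounded interval of $t$ matters in the line searches. On that interval, the restriction of $f$ to every search line is $C^2$-close to $W^2+W^{2N}$ when $\tau_0$ is small. A global minimizer on a search ray must therefore lie near one of $\pm\xi,\pm1$, where this restriction is strictly convex.

On $\ell^-$ and $\ell^+$ the bold entry is the smallest in its row. The search ray on $\ell$ starts near $\xi$ and points toward increasing $t$, so only the last two entries of that row compete. Thus every step, including the first, goes to the unique global minimizer on its ray.

Since the searches are exact, $g_k^Td_k=-\|g_k\|^2<0$ and the second condition in (2.1) holds. For the first condition, note that

$$-\alpha_kg_k^Td_k=|t_{k+1}-t_k|\,|e_k|\,\|g_k\|^2 .$$

Up to rounding and $O(\tau e)$, the two kinds of step behave as follows.

- On $\ell$, this quantity is $(1-\xi)\|G(\xi)\|^2e=4.57e$, and $f$ decreases by $1.29e$.
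- On $\ell^+$, it is $(1+\xi)\|G(1)\|^2e/r=37.06e$, and $f$ decreases by $9.86e$.

Both ratios exceed $0.26$. In the first iteration, the decrease of $f$ stays bounded away from zero as $\tau_0\to0$, while $\|g_1\|\|s_1\|\to0$. Hence (2.1) holds throughout for all $\delta\le1/4$, provided that $\tau_0$ is small.

Finally, $\beta_2>0$, the later scalars are close to $-r$ or $1/r$, and the gradients approach the nonzero vectors $(0,G(t))$. So the run is admissible and fails. Lemma 3.1 gives $P_k\asymp\|d_k\|\asymp1/|e_k|$, and (4.9) follows from (4.10) and (4.12). □

**Theorem 4.4.** *Let $n\ge3$. In each of the following cases there are a coercive function $f$ on $\mathbb R^n$ and a failing PRP run with the stated growth of $P_k$. Every stepsize is the unique global minimizer on its ray, and the run is admissible whenever $0<\delta\le1/4$ and $\delta<\sigma<1$.*

*(i) Given a positive nondecreasing sequence $\{p_k\}$ with $\sum1/p_k<\infty$, we can have $f\in C^\infty$ and $P_k=O(p_k)$.*

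*(ii) Given an integer $m\ge1$, we can take $f$ to be a polynomial and have $P_k\asymp k^{1+1/m}$.*

*Proof.* It suffices to treat $n=3$, since we may add the squares of the other variables and start those variables at zero.

By Lemma 4.1 and the implicit function theorem, for any smooth $\psi$ with $\psi(0)=0$ the equations

$$\bar\mu=1-\psi(\tau),\qquad \bar V_1=\tfrac{17}3\psi(\tau)\tag{4.13}$$

have a smooth local solution $(h_1(\tau),h_2(\tau))$ with value $(1,4)$ at zero. The solution is analytic if $\psi$ is analytic.

(i) For $i\ge0$ let

$$U_i=\frac{2^i}{p_{2^i}}+\frac1{(i+1)^2},\qquad Y_i=\sum_{l\ge0}\Big(\frac34\Big)^{|i-l|}U_l,\qquad z_i=\sum_{l\ge i}Y_l .$$

By Cauchy's condensation test, $\sum U_i<\infty$. Hence $\sum Y_i<\infty$. We also have $Y_i\ge U_i$ and $3/4\le Y_{i+1}/Y_i\le4/3$.

Take a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

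$$\psi(\tau)=\sum_{i\ge0}2^{-i}\chi\Big(\frac{\tau-z_{i+1}}{Y_i}\Big).$$

Since $Y_i\ge(i+1)^{-2}$, every differentiated series converges uniformly. So $\psi$ is $C^\infty$, vanishes at zero and is positive for $\tau>0$. Take $m=1$ in (4.4), solve (4.13), and extend $h_1,h_2$ from a neighborhood of zero to bounded smooth functions. Lemma 4.3 then applies.

On $I_i=(z_{i+1},z_i]$ we have $2^{-i}\le\psi\le2^{1-i}$. Therefore $E\asymp2^{-i}Y_i$ on $I_i$ for large $i$. Since $I_i$ has length $Y_i$, relation (4.9) shows that $\{\tau_j\}$ takes at least $c2^i$ steps to cross $I_{i-1}$. Hence there is a fixed integer $i_0\ge0$ such that $\tau_j\in I_i$ implies $j\ge2^{i-i_0}$, for large $i$. For such $j$,

$$P_{2j+2}\asymp P_{2j+3}\asymp\frac{2^i}{Y_i}\le C\,\frac{2^{i-i_0}}{Y_{i-i_0}}\le Cp_{2^{i-i_0}}\le Cp_j .$$

Since $\{p_k\}$ is nondecreasing, this proves (i).

(ii) Solve (4.13) with $\psi=\tau^m$, and replace $h_1,h_2$ by their Taylor polynomials of degree $m$. Then (4.4) is a polynomial, and

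$$1-\bar\mu=\tau^m+O(\tau^{m+1}),\qquad \bar V_1=\tfrac{17}3\tau^m+O(\tau^{m+1}).$$

Both functions are analytic at zero, and so is their quotient. Thus (4.8) holds with the new function $\psi=1-\bar\mu$, and $E(\tau)\asymp\tau^{m+1}$. By (4.9), $\tau_{j+1}^{-m}-\tau_j^{-m}\asymp1$. Hence $\tau_j\asymp j^{-1/m}$ and $P_k\asymp k^{1+1/m}$. □

Theorems 3.3 and 4.4 together give the following characterization.

**Corollary 4.5.** *Let $n\ge3$, $0<\delta\le1/4$ and $\delta<\sigma<1$, and let $\{p_k\}$ be positive and nondecreasing. The bound $P_k=O(p_k)$ guarantees the convergence of every admissible PRP run under Assumption 2.1 if and only if $\sum1/p_k=\infty$.*

## 5. Analytic functions of two variables

In Section 4, the net displacement of the search line over a cycle lowers $f$ at all the limit points, although the product of the scalars is close to one. We now show that this cannot happen for an analytic function in the plane. The reason is the following lemma on signs. The constants of Section 4 are no longer used.

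**Lemma 5.1.** *Let $\xi_l,\epsilon_l$ be nonzero numbers, indexed by an interval of integers, such that*

$$\epsilon_l(\xi_{l+1}-\xi_l)>0,\qquad \frac{\epsilon_{l}}{\epsilon_{l+1}}=\frac{\xi_{l}(\xi_{l}-\xi_{l+1})}{\xi_{l+1}^2}.\tag{5.1}$$

*(a) If $\xi_{l-1},\xi_l,\xi_{l+1}$ have the same sign, then $|\xi_{l+1}|<|\xi_l|$.*

*(b) If $i<j$ and $\xi_j\xi_{j+1}<0$, then $\sum_{l=i+1}^j\epsilon_l/\xi_l<0$.*

*Proof.* By (5.1), both $\epsilon_l$ and $\xi_{l+1}-\xi_l$ have the sign of $-\xi_{l-1}$. This gives (a).

If $\epsilon_l/\xi_l>0$, then $\xi_{l+1}/\xi_l>1$, and so

$$\frac{\epsilon_{l+1}}{\xi_{l+1}}=\frac{\epsilon_l}{\xi_l}\cdot\frac{\xi_{l+1}}{\xi_l-\xi_{l+1}}<-\frac{\epsilon_l}{\xi_l}.$$

Thus the last term of the sum in (b) is negative, and each positive term is followed by a negative term of larger modulus. □

**Theorem 5.2.** *Let $f$ be real analytic on $\mathbb R^2$, let $\mathcal L$ be bounded, and let $0<\delta<\sigma<1$. Then every failing admissible PRP run satisfies*

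$$\liminf_{k\to\infty}P_k^{1/k}>1 .$$

*Proof.* Assumption 2.1 holds, so the results of Section 3 are available. We divide the proof into four steps.

*Step 1. The limit line.* Put $\pi_k=\beta_2\cdots\beta_k$. Then $d_k/\pi_k=d_{k-1}/\pi_{k-1}-g_k/\pi_k$. By Lemmas 3.1 and 3.2, $d_k/\pi_k$ tends to a nonzero vector. Choose orthogonal coordinates $(t,y)$ with the $t$-axis parallel to this vector.

For large $k$, (2.2) applies, with $|e_k|\asymp u_k$ and $b_k\to0$. The coefficients of $\ell_k-\ell_{k-1}$ are $O(u_k)$. After a translation in $y$, the coefficients of $\ell_k$ are therefore $O(T_k)$, by (3.1).

Let $\varphi(t)=f(t,0)$ and $\varphi_k(t)=f(t,\ell_k(t))$. Then

$$\varphi_k'(t_k)=e_kg_k^Td_k=O(w_k),\qquad \varphi'(t_k)=O(T_k).\tag{5.2}$$

The set $Z=\{t:\varphi(t)=f^*\}$ contains every limit point of $\{t_k\}$. It is bounded, and so it is finite by analyticity. Let $\bar t_k$ be a point of $Z$ nearest to $t_k$, and put $\eta(t)=f_y(t,0)$. Then $g_k-(0,\eta(\bar t_k))\to0$, so $\eta(\bar t_k)\ne0$ for large $k$.

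The zeros of $\varphi-f^*$ have finite order. Hence

$$|\varphi(t_k)-f^*|\le C|t_k-\bar t_k|\,|\varphi'(t_k)|=o(T_k).$$

It follows that

$$f_k-f^*=\eta(\bar t_k)\,\ell_k(\bar t_k)+o(T_k).\tag{5.3}$$

Call the index $k$ *idle* if $\eta(\bar t_k)=\eta(\bar t_{k-1})$. The scalars $\beta_k$ are bounded. They tend to zero along the idle indices, and they are bounded away from zero along the others. Since $P_k\to\infty$, only $o(k)$ of the first $k$ indices are idle.

Because $\mathcal L$ is bounded, $\varphi$ is not affine. So at each point of $Z$ some derivative of $\varphi$ of order at least two is nonzero. Fix small disjoint intervals around the points of $Z$. The functions $\varphi_k$ converge to $\varphi$ there with all derivatives. By Rolle's theorem there is an integer $H$ such that, for large $k$, these intervals split into at most $H$ pieces on each of which $\varphi_k'$ is monotone. We number the pieces from left to right.

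Let $M=|Z|(|Z|+2)(H^2+2)$. We claim that there is $c_0\in(0,1)$ such that

$$w_k+\dots+w_{k+M}\ge c_0T_k\tag{5.4}$$

for all large $k$ for which none of $k+1,\dots,k+M$ is idle.

*Step 2. A limiting sequence.* Suppose that the claim is false. Then the left side of (5.4) is $o(T_k)$ along a subsequence of such $k$. For $0\le l\le M$ we have $T_{k+l}/T_k\to1$ and, by (3.2), $u_{k+l}\asymp u_k=o(T_k)$.

Passing to a further subsequence, we may assume that

- $\bar t_{k+l}=\xi_l$ is independent of $k$;
- $e_{k+l}/u_k\to\epsilon_l\neq0$;
- $\ell_k/T_k$ tends to an affine function $\Lambda$;
- the number of the piece for $\varphi_k'$ that contains $t_{k+l}$ is independent of $k$.

We call this last number the *label* of $l$. Indices with equal labels have equal values of $\xi_l$.

By (5.3), $(f_{k+l}-f^*)/T_k\to\eta(\xi_l)\Lambda(\xi_l)$. These limits are positive by (3.1), are nonincreasing in $l$, and take at most $|Z|$ values. So they are constant on a set $I$ of at least $M/|Z|$ consecutive indices.

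Since no index is idle, $\Lambda$ is not constant. Move the origin of $t$ to the zero of $\Lambda$. Then $\eta(\xi_l)$ is a fixed nonzero multiple of $1/\xi_l$ for $l\in I$. Passing to the limit in (1.2), in (2.2) and in $e_k(t_{k+1}-t_k)>0$, we obtain (5.1) on $I$.

By Lemma 5.1(a), any $|Z|+2$ consecutive terms $\xi_l$ with indices in $I$ include a change of sign. By the choice of $M$, there are thus $i<j$, with $i,j+1\in I$, such that

$$\xi_i\xi_{i+1}=\xi_j\xi_{j+1}<0,\tag{5.5}$$

the labels of $i$ and $j$ agree, and the labels of $i+1$ and $j+1$ agree.

*Step 3. The contradiction.* By (5.2), $\varphi_k'(t_{k+l})=O(w_{k+l}+u_k)$. By (3.2), $w_{k+j}\le w_{k+i}+O(u_k)$. The function $\varphi_k'$ is monotone between $t_{k+i}$ and $t_{k+j}$, and the distance between these points tends to zero. Hence

$$\varphi_k(t_{k+i})-\varphi_k(t_{k+j})=o(w_{k+i}+u_k).$$

Also,

$$f_{k+l}=\varphi_k(t_{k+l})+\eta(\xi_l)(\ell_{k+l}-\ell_k)(\xi_l)+o(u_k).$$

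Since $\xi_i\ne\xi_{i+1}$, the length $\|s_{k+i}\|$ is bounded away from zero. So (3.3) gives

$$cw_{k+i}\le f_{k+i}-f_{k+j}=\eta(\xi_i)(\ell_{k+i}-\ell_{k+j})(\xi_i)+o(w_{k+i}+u_k).$$

Absorb the term $o(w_{k+i})$ into the left side, divide by $u_k$, and use (2.2). In the limit,

$$\sum_{l=i+1}^j\epsilon_l\Big(\frac1{\xi_l}-\frac1{\xi_i}\Big)\ge0 .$$

The same argument applies to the pair $i+1,j+1$. Since $\xi_{j+1}=\xi_{i+1}$, the terms with $l=i+1$ and $l=j+1$ vanish, so the resulting inequality can be written as

$$\sum_{l=i+1}^j\epsilon_l\Big(\frac1{\xi_l}-\frac1{\xi_{i+1}}\Big)\ge0 .$$

By (5.5), zero is a convex combination of $1/\xi_i$ and $1/\xi_{i+1}$. The last two inequalities therefore imply $\sum_{l=i+1}^j\epsilon_l/\xi_l\ge0$. This contradicts Lemma 5.1(b), and (5.4) is proved.

*Step 4. Conclusion.* Divide the first $k$ indices into blocks of length $M+1$. All but $o(k)$ of the blocks contain no idle index. By (5.4), each such block, apart from finitely many, multiplies the decreasing sequence $T_k$ by a factor of at most $1-c_0$. Hence $\limsup T_k^{1/k}<1$. Since $1/P_{k+1}\le CT_k$ by (3.1), the theorem follows. □

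## 6. Discussion

For the PRP method, the bounded products of [5] can be replaced by condition (3.4). For $n\ge3$ and $\delta\le1/4$, no nondecreasing bound on $P_k$ with summable reciprocals is sufficient. In that setting the critical power of $k$ is $1$, compared with $1/2$ for freely chosen scalars [2]. It remains $1$ for polynomials and global line minimization. For analytic functions of two variables with a bounded level set, every subexponential bound is sufficient. Thus exponential growth, as observed in [5] for Powell's example, is forced in the analytic planar case but not in three variables.

In our examples $\cos\theta_k\asymp1/P_k$. They therefore also show that the angle condition in Theorem 3.3 cannot be weakened to $\sum(\cos\theta_k)^a=\infty$ for any $0<a<1$, when $n\ge3$ and $\delta\le1/4$. Since the line searches are exact, the same runs are generated by the Hestenes-Stiefel formula.

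The starting point and the three coefficients $\lambda_i$ in (4.4) come from a fixed point theorem, and we do not claim that the failure survives perturbations. We have not decided whether (3.4) is sharp for every $\delta>1/4$, or for nonanalytic functions of two variables.

## References

[1] Y. H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. **13** (2002), 693-701.

[2] Y. H. Dai, *Convergence analysis of nonlinear conjugate gradient methods*, in: Optimization and Regularization for Computational Inverse Problems and Applications (Y. Wang, A. G. Yagola and C. Yang, eds.), Springer, 2010, 157-181.

[3] Y. H. Dai, *A perfect example for the BFGS method*, Math. Program. **138** (2013), 501-530.

[4] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim. **10** (1999), 345-358.

[5] Y. H. Dai and Y. Yuan, *A note on the nonlinear conjugate gradient method*, J. Comput. Math. **20**, No. 6 (2002).

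[6] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[7] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. **2** (1992), 21-42.

[8] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program. **99** (2004), 49-61.

[9] E. Polak and G. Ribière, *Note sur la convergence de méthodes de directions conjuguées*, Rev. Française Informat. Recherche Opérationnelle **3**, No. 16 (1969), 35-43.

[10] B. T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. and Math. Phys. **9** (1969), 94-112.

[11] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in: Lecture Notes in Mathematics **1066**, Springer, 1984, 122-141.

[12] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Review **11** (1969), 226-235.

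[13] G. Zoutendijk, *Nonlinear programming, computational methods*, in: Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, 1970, 37-86.
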